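# Look-Ahead Momentum in Distributed Resource Allocation: Tight Bounds for Constant-Step Schedules

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Luan, Wen and Zheng proposed a zeroth-order resource allocation algorithm whose step size is constant and whose momentum only displaces the point at which the gradient is estimated. This paper asks how much a predetermined schedule of such momentum can accelerate convergence, in exact arithmetic and with vanishing exploration radii. Let $\kappa$ be the joint condition number of the costs and the network, and let $A$ bound the moduli of the momentum coefficients. For quadratic costs, $O((\sqrt\kappa+\kappa/(1+A))\log(1/\varepsilon))$ iterations reach accuracy $\varepsilon$ on every connected graph. This order is optimal when the attainable spectrum has no gaps. In contrast, coefficients in $[0,(\kappa-1)/2]$ never improve on the worst case of the best momentum-free tuning. For general smooth strongly convex costs with curvature ratio at least two, and $A$ at most a small constant times $\kappa$, the complexity is $\Theta(\kappa\log(1/\varepsilon))$ on every connected graph. The absolute constants in the order bounds are very large.**

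## I. INTRODUCTION

Distributed resource allocation (DRA) divides a demand among generators that exchange information only with their neighbors. Laplacian-gradient methods suit this task because every iterate meets the demand [2]. They are slow, however, when the costs or the network are ill conditioned. Faster methods use heavy-ball terms [3], [4], or combine Nesterov and Chebyshev acceleration [5].

Luan, Wen and Zheng [1] introduced momentum in a different way. They estimate the gradient at the look-ahead point $x(t)+\alpha_t(x(t)-x(t-1))$, but take a step of constant size from $x(t)$ itself. Every gradient estimate therefore enters the allocation with the same weight. They prove linear convergence for positive, geometrically vanishing $\alpha_t$. Their analysis treats the momentum as an error term, so it does not show whether the momentum helps.

Related iterations have been studied with fixed coefficients. The choice $\alpha_t\equiv1$ gives the reflected gradient method [6]. Negative heavy-ball momentum is useful in games [7]. For heavy-ball discretizations with fixed parameters, extrapolating the query point worsens the best rate on quadratics [8].

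Time-varying parameters have mainly been studied through step sizes. Chebyshev steps need $O(\sqrt\kappa\log(1/\varepsilon))$ iterations on quadratics [9]. Silver steps need $O(\kappa^{0.787}\log(1/\varepsilon))$ iterations on all smooth strongly convex functions [10], and their exponent is optimal for predetermined steps [11]. Limits of predetermined heavy-ball schedules are proved in [12]. In all these schedules, different gradients may receive different weights.

This raises a question that, to our knowledge, has not been studied: *if the step size is frozen, can a schedule of look-ahead coefficients accelerate the algorithm, and by how much?* We obtain three answers. First, on quadratic costs, coefficients of modulus at most $A$ give a speed-up of order $\min\{1+A,\sqrt\kappa\}$, and no more is possible when the spectrum has no gaps. Thus the Chebyshev order is attainable with one step size. Second, nonnegative coefficients up to $(\kappa-1)/2$ give no worst-case gain at all. This covers the schedules of [1] whenever $\kappa\ge3$. Third, for general costs with curvature ratio at least two, no schedule can stabilize a large step. This rules out acceleration for $A$ up to a small constant times $\kappa$, in contrast with step-size schedules. These results describe the power of one mechanism. They do not give a faster solver than methods with other updates, such as [5].

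Section II collects the preliminaries and states the problem. Section III constructs the schedules and proves the bounds. Section IV gives exact examples, and Section V concludes.

*Notation.* $\mathbf 1$ is the all-ones vector and $\|\cdot\|$ is the Euclidean norm. Constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. A difference quotient of $\varphi$ is a number $(\varphi(u)-\varphi(v))/(u-v)$ with $u\ne v$.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Preliminaries

*Assumption 1:* The $N\ge2$ generators communicate over a connected undirected graph. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

This assumption is in force throughout. The first lemma records the classical extremal properties of Chebyshev polynomials.

*Lemma 1 ([13]):* Let $0<a<b$, let $p$ be a real polynomial of degree at most $T$, and put $\rho=(\sqrt{b/a}-1)/(\sqrt{b/a}+1)$.

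1. For $s<a$, we have $|p(s)|\le \exp\big(2T\sqrt{(a-s)/(b-a)}\big)\max_{[a,b]}|p|$.
2. If $p(0)=1$, then $\max_{[a,b]}|p|\ge\rho^T$. Some such $p$ has $T$ distinct zeros in $(a,b)$ and satisfies $\max_{[a,b]}|p|\le2\rho^T$.

For $n\ge1$, define
$$w_{n,j}=\sin^{-2}\frac{j\pi}{2n+1},\qquad G_n(s)=\prod_{j=1}^n(1-w_{n,j}s).$$

*Lemma 2:* We have $n^2/(3j^2)\le w_{n,j}\le3n^2/j^2$. Moreover,
$$G_n(s)^2\le\frac1{1+n^2s/3}\quad(0\le s\le1),\qquad |G_n(s)|\le(4s)^n\quad(s\ge1).$$

*Proof:* The first claim follows from $2\theta/\pi\le\sin\theta\le\theta$ on $[0,\pi/2]$. Put $J=2n+1$. Then $G_n(\sin^2\theta)=\sin(J\theta)/(J\sin\theta)$ is the normalized Dirichlet kernel. In the identity
$$J^2\sin^{-2}(J\theta)=\sum_{j=0}^{J-1}\sin^{-2}(\theta+j\pi/J),$$
two of the arguments lie within $\pi/J$ of $\pi\mathbb Z$, and at least one of them has $j\neq0$. Multiplying by $s=\sin^2\theta$ gives $G_n(s)^{-2}\ge1+sJ^2/\pi^2\ge1+n^2s/3$. The last claim follows from $w_{n,j}\ge1$ and $\prod_jw_{n,j}=4^n/J$. ■

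### B. Problem Formulation

The DRA problem is
$$\min\ f(\boldsymbol x)=\sum_{i=1}^Nf_i(x_i)\qquad\text{s.t.}\quad\sum_{i=1}^Nx_i=D.\tag{1}$$
Fix $0<l_1\le l_2$. Let $\mathcal F$ be the class of instances in which all difference quotients of every $f_i'$ lie in $[l_1,l_2]$. Let $\mathcal Q\subset\mathcal F$ consist of the quadratic instances, which include the weighted economic and emission costs of [1]. Put
$$\mu=l_1\lambda_2^2,\qquad M=l_2\lambda_N^2,\qquad\kappa=M/\mu .$$

After its auxiliary variable is eliminated, the algorithm of [1] reads
$$\boldsymbol y(t)=\boldsymbol x(t)+\alpha_t(\boldsymbol x(t)-\boldsymbol x(t-1)),\qquad\boldsymbol x(t+1)=\boldsymbol x(t)-\beta L^2\boldsymbol g(t).\tag{2}$$
Here $\beta>0$, $\alpha_0=0$, $\mathbf 1^T\boldsymbol x(0)=D$, and
$$g_i(t)=\frac{f_i(y_i(t)+\delta_i(t))-f_i(y_i(t))}{\delta_i(t)}.$$
Every iterate meets the demand, whatever the real numbers $\alpha_t$ are. We analyze the limit of vanishing radii, $\boldsymbol g(t)=\nabla f(\boldsymbol y(t))$. Proposition 1 transfers the finite-horizon bounds to positive radii.

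For $\mathcal C\in\{\mathcal Q,\mathcal F\}$, define the worst-case error
$$E_T^{\mathcal C}(\beta,\alpha)=\sup\left(\frac{f(\boldsymbol x(T))-f^*}{f(\boldsymbol x(0))-f^*}\right)^{1/2},$$
where the supremum is over instances in $\mathcal C$ and feasible nonoptimal starting points. By translation, the value of $D$ is immaterial. Let $T_{\mathcal C}(A,\varepsilon)$ be the least $T$ for which $E_T^{\mathcal C}\le\varepsilon$ for some $\beta>0$ and some schedule with $|\alpha_t|\le A$. These parameters may depend on $T$, $l_1$, $l_2$ and the graph, but not on the instance.

*Proposition 1:* Fix $\beta$, $\alpha$ and $T$. Using radii at most $\delta$ changes $\boldsymbol x(T)$ by at most $C\delta$, where $C$ does not depend on the instance. For any prescribed positive radii, the worst-case error is at least $E_T^{\mathcal C}$.

*Proof:* We have $|g_i(t)-f_i'(y_i(t))|\le l_2\delta/2$, and the exact recursion is Lipschitz in its state. This gives the first claim. Now replace $f_i$ by $s^2f_i(\cdot/s)$ and $\boldsymbol x(0)$ by $s\boldsymbol x(0)$. This preserves $\mathcal C$ and is equivalent to dividing all radii by $s$. Letting $s\to\infty$ gives the second claim. ■

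Quadratic costs lead to the polynomials defined by $p_0=q_0=1$ and
$$p_{t+1}(h)=p_t(h)-hq_t(h),\qquad q_t(h)=p_t(h)-\alpha_thq_{t-1}(h)\quad(t\ge1).\tag{3}$$

*Lemma 3:* Let $\Sigma=\bigcup_{k\ge2}[l_1\lambda_k^2,l_2\lambda_k^2]$. Then
$$\max_{\lambda\in\Sigma}|p_T(\beta\lambda)|\le E_T^{\mathcal Q}\le\max_{\lambda\in[\mu,M]}|p_T(\beta\lambda)|.$$

*Proof:* Let $C=\operatorname{diag}(f_i'')$ and $\boldsymbol e=\boldsymbol x-\boldsymbol x^*\perp\mathbf 1$. Since $\nabla f(\boldsymbol x^*)$ is parallel to $\mathbf 1$, we have $f-f^*=\frac12\boldsymbol e^TC\boldsymbol e$ and $\boldsymbol e(T)=p_T(\beta L^2C)\boldsymbol e(0)$.

On $\mathbf 1^\perp$, the operator $L^2C$ is self-adjoint for the inner product defined by $C$. Its Rayleigh quotient $\|LC\boldsymbol e\|^2/\boldsymbol e^TC\boldsymbol e$ lies in $[\mu,M]$, because
$$\lambda_2\,\boldsymbol e^TC\boldsymbol e/\|\boldsymbol e\|\le\|LC\boldsymbol e\|\le\lambda_N\|C\boldsymbol e\|.$$
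This gives the upper bound. For the lower bound, take $C=cI$ with $c\in[l_1,l_2]$ and let $\boldsymbol e(0)$ be an eigenvector of $L$. ■

We call $\Sigma$ the attainable spectrum. The next assumption is used only where it is named.

*Assumption 2:* The attainable spectrum has no gaps, that is, $\Sigma=[\mu,M]$.

It holds on complete graphs, on paths and cycles if $l_2\ge16l_1$, and on every graph if $l_2/l_1\ge(\lambda_N/\lambda_2)^2$.

## III. MAIN RESULTS

### A. Momentum Schedule Design

A zero coefficient restarts (3). Hence, if a schedule is a concatenation of blocks that each begin with $\alpha=0$, its polynomial is the product of the block polynomials.

The block $\alpha_t=-t$ queries the same point $m$ times and has $p_m=1-mh$. It acts as one long step. Long steps alone are unstable, and they must be offset by many steps much shorter than $\beta$. The key observation is that such short steps can be hidden inside a long one, without using additional iterations.

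*Lemma 4:* Let $z_1,\dots,z_d\ge0$ have sum $\sigma\ge5$, and let $m>\sigma$ be an integer. Suppose that $d=1$ or that $\max\{d,\sigma\}\le m/12$. Then there are $\alpha_0=0,\alpha_1,\dots,\alpha_{m-1}$ with $|\alpha_t|\le2m\sigma$ and
$$p_m(h)=(1-(m-\sigma)h)\prod_{i=1}^d(1-z_ih).\tag{4}$$

*Proof:* If $d=1$, take $\alpha_t=-t$ for $t\le m-2$ and $\alpha_{m-1}=(m-\sigma)\sigma-(m-1)$.

Otherwise, write the right side of (4) as $P(h)=1-mh+\sum_{k=0}^{d-1}b_kh^{k+2}$. The $k$th elementary symmetric function of the $z_i$ is at most $\sigma^k/k!$. Hence
$$(m-\sigma)\sigma\le b_0\le m\sigma,\qquad|b_k|\le\tfrac12m\sigma^{k+1}\quad(k\ge1).$$

Put $t_0=m-1-d$. Let $\mathcal K$ be the compact convex set of tuples $(q_0,\dots,q_{m-2})$ of polynomials $q_t=\sum_kc_{t,k}h^k$ such that
$$c_{t,0}=1,\qquad|c_{t,k}|\le\sigma^k,\qquad\deg q_t\le\max\{0,t-t_0\}.$$
For such a tuple, define $p_t=1-h\sum_{j<t}q_j$ and $S_{t,k}=\sum_{j<t}c_{j,k}$ for $t\le m-1$. Then $S_{t,0}=t$, and $|S_{t,k}|\le d\sigma^k$ for $k\ge1$. Define
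$$R_t=\frac{p_t-q_t}{h}=-\sum_k(S_{t,k}+c_{t,k+1})h^k\qquad(1\le t\le m-2),$$
$$R_{m-1}=\frac{P-(1-h)p_{m-1}}{h^2}=\sum_k(b_k-S_{m-1,k}+S_{m-1,k+1})h^k .$$
Each $R_t$ has degree at most $\max\{0,t-1-t_0\}$. We bound its coefficients in three cases.

- For $t\le t_0$, we have $R_t=-t$.
- For $t_0<t\le m-2$, we have $m-d-\sigma\le|R_t(0)|\le m+\sigma$. For $k\ge1$, the coefficient of $h^k$ has modulus at most $(d+\sigma)\sigma^k\le|R_t(0)|\sigma^k$.
- For $t=m-1$, we have $2m\sigma\ge R_t(0)\ge\sigma(m-\sigma-d)-m\ge\frac{19}{30}m\sigma$. For $k\ge1$, the coefficient of $h^k$ has modulus at most $(m\sigma/2+d+d\sigma)\sigma^k\le\frac{18}{30}m\sigma\cdot\sigma^k$.

Therefore $(q_{t-1})_{t=1}^{m-1}\mapsto(R_t/R_t(0))_{t=1}^{m-1}$ maps $\mathcal K$ continuously into itself. By Brouwer's theorem, it has a fixed point. At that point, set $\alpha_t=R_t(0)$.

Then $q_t=p_t-\alpha_thq_{t-1}$ for $1\le t\le m-2$, so the tuple obeys (3). The last step of (3) gives $p_m=(1-h)p_{m-1}+\alpha_{m-1}h^2q_{m-2}=P$. ■

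We now pack the factors of a stable polynomial into such blocks.

*Proposition 2:* Let $C_1=2\cdot10^{19}$. For every integer $n\ge1$, there is a schedule of length at most $6\cdot10^{10}n^2$, with $\alpha_0=0$ and $|\alpha_t|\le C_1n^2$, whose polynomial $P$ satisfies
$$|P(h)|\le\max\{1/2,\ (1+3n^2h)^{-1/2}\}\qquad(0\le h\le n^2).\tag{5}$$

*Proof:* Put $\nu=10^5n$. There will be $\nu$ blocks, and block $k$ has the long step $Z_k=w_{\nu,k}$. The short steps are $z_j=w_{n,j}/n^2\le3/j^2$ for $1\le j\le n$, each repeated $84\nu$ times.

Assign all copies of $z_j$ to block $k=\lfloor\sqrt{n/j}\rfloor$, so that $n/(k+1)^2<j\le n/k^2$. Give each block one further step $\theta_k\in[5,6)$, chosen so that the sum $m_k$ of all its steps is an integer. Let $d_k$ and $\sigma_k$ be the number and the sum of its steps other than $Z_k$.

If $k>\sqrt n$, then $d_k=1$. If $k\le\sqrt n$, then Lemma 2 and the bound $\sum_{j>x}j^{-2}\le2/x$ give
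$$d_k\le1+8.4\cdot10^6\,\frac{n^2}{k^2},\qquad\sigma_k\le6+\frac{504\,\nu(k+1)^2}{n}\le2.1\cdot10^8k^2,\qquad\frac{m_k}{12}\ge2.7\cdot10^8\,\frac{n^2}{k^2}.$$
Since $k^2\le n^2/k^2$, Lemma 4 applies to every block.

For $k\le\sqrt n$, we have $m_k\le\frac{12}{11}Z_k\le4\nu^2/k^2$. For the other blocks, $m_k\le3\nu^2+6$ and $\sigma_k<6$. In both cases $2m_k\sigma_k\le C_1n^2$. The total length is
$$\sum_km_k\le5\nu^2+6\nu+420\nu\le6\nu^2.$$

The resulting polynomial is
$$P(h)=G_\nu(h)\,G_n(h/n^2)^{84\nu}\prod_{k=1}^\nu(1-\theta_kh).$$
For $0\le h\le n^2$, Lemma 2 and Bernoulli's inequality give
$$|G_n(h/n^2)|^{84\nu}\le(1+h/3)^{-42\nu}\le(1+6h)^{-\nu}(1+8h)^{-\nu}.$$
Hence $|P(h)|\le|G_\nu(h)|(1+8h)^{-\nu}$. By Lemma 2, this is at most $2^{-\nu}$ for $h\ge1$, and at most $(1+\nu^2h/3)^{-1/2}$ for $h\le1$. ■

*Remark 1:* For constant $\alpha$, the characteristic polynomial of (3) is $z^2-(1-h(1+\alpha))z-h\alpha$. Stability requires $h(1+2\alpha)<2$ and $h|\alpha|<1$, and hence $h<4$. Proposition 2 shows that schedules make the stability interval arbitrarily long. A block can be viewed as a limited-storage Runge–Kutta step in the spirit of van der Houwen [14], with the added restriction that all weights are equal.

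### B. Convergence Analysis for Quadratic Costs

The lower bounds use the following estimate near $h=0$.

*Lemma 5:* Let $|\alpha_t|\le A$ and $r=1/(8(1+A))$. Then
$$p_T(h)\ge e^{-2hT}\quad(0\le h\le r),\qquad p_T(-r)\ge e^{rT/3}.$$

*Proof:* For $|h|\le r$, we claim that $0<p_t/2\le q_t\le3p_t/2$. This holds at $t=0$. If it holds at $t-1$, then $p_t\ge(\frac23-\frac18)q_{t-1}\ge q_{t-1}/2$. Thus $|q_t-p_t|=|\alpha_th|q_{t-1}\le p_t/4$, which proves the claim.

Consequently $p_{t+1}/p_t\ge1-3h/2\ge e^{-2h}$ for $0\le h\le r$. At $h=-r$, we get $p_{t+1}/p_t\ge1+r/2\ge e^{r/3}$. ■

*Theorem 1:* Let $\kappa\ge2$, $A\ge0$ and $0<\varepsilon\le1/2$. Then
$$T_{\mathcal Q}(A,\varepsilon)=O\Big(\Big(\sqrt\kappa+\frac{\kappa}{1+A}\Big)\log\frac1\varepsilon\Big).\tag{6}$$
The bound is attained by a periodic schedule and a step size that depend only on $A$, $\mu$ and $M$. Under Assumption 2, (6) holds with $\Theta$ in place of $O$.

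*Proof:* If $A<C_1$, take $\alpha\equiv0$ and $\beta=1/M$. This gives $E_T^{\mathcal Q}\le(1-1/\kappa)^T$, which suffices.

Otherwise, let $n$ be the largest integer with $C_1n^2\le A$ and $n^4\le\kappa$. Then $n^2\ge\frac14\min\{A/C_1,\sqrt\kappa\}$. Take $\beta=n^2/M$ and repeat the schedule of Proposition 2.

For $\lambda\in[\mu,M]$, we have $n^2/\kappa\le\beta\lambda\le n^2$. Since $1+3x\ge4^x$ on $[0,1]$, (5) gives $|P(\beta\lambda)|\le2^{-n^4/\kappa}$. By Lemma 3, $O((\kappa/n^4)\log(1/\varepsilon))$ periods suffice. Each has length $O(n^2)$, which proves (6).

For the lower bound, suppose that Assumption 2 holds and $E_T^{\mathcal Q}\le\varepsilon$. Then $|p_T|\le\varepsilon$ on $[\beta\mu,\beta M]$. Lemma 1 with $s=0$ gives
$$T\ge\tfrac12\sqrt{\kappa-1}\,\log(1/\varepsilon).\tag{7}$$
If $(\kappa-1)r^2<72$, then $\kappa/(1+A)=O(\sqrt\kappa)$, and (7) is the required bound.

Suppose instead that $(\kappa-1)r^2\ge72$. Lemma 5 and Lemma 1 with $s=-r$ give
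$$e^{rT/3}\le p_T(-r)\le\exp\Big(2T\sqrt{\tfrac{1+r/(\beta\mu)}{\kappa-1}}\Big).$$
Therefore $r/(\beta\mu)\ge(\kappa-1)r^2/36-1\ge(\kappa-1)r^2/72\ge1$. In particular $\beta\mu\le r$, so Lemma 5 yields $\varepsilon\ge p_T(\beta\mu)\ge e^{-2\beta\mu T}$. Hence
$$T\ge\frac{\log(1/\varepsilon)}{2\beta\mu}\ge\frac{(\kappa-1)r}{144}\log\frac1\varepsilon.$$
Together with (7), this completes the proof. ■

The accelerating schedules use negative coefficients. The next theorem shows that this is necessary over a wide range.

*Theorem 2:* Let $\kappa>1$ and $0\le\alpha_t\le(\kappa-1)/2$ for all $t$. Then, for every $\beta>0$ and every $T$,
$$E_T^{\mathcal Q}(\beta,\alpha)\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^T.$$
Equality holds for $\alpha\equiv0$ and $\beta=2/(\mu+M)$.

*Proof:* Both $\mu$ and $M$ belong to $\Sigma$.

Suppose first that $h=\beta M\ge2\kappa/(\kappa+1)$. We have $p_1=-(h-1)$ and
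$$p_{t+1}=-(h-1)p_t-h\alpha_t(p_t-p_{t-1}).$$
If $p_t$ and $p_{t-1}$ have opposite signs, both terms on the right have sign opposite to $p_t$ or vanish. By induction, the signs alternate and $|p_T|\ge(h-1)^T$, which is the desired bound.

Otherwise $h=\beta\mu<2/(\kappa+1)$. We claim that $0\le q_t\le p_t$. If this holds at $t-1$, then $p_t\ge(1-h)q_{t-1}$, and so
$$0\le\alpha_thq_{t-1}\le\frac{\kappa-1}{2}\,\frac{h}{1-h}\,p_t\le p_t.$$
This proves the claim by induction. Thus $p_T\ge(1-h)^T$, which is again the desired bound. The equality case follows from Lemma 3 with $p_T=(1-h)^T$. ■

Some upper bound on $\alpha_t$ is needed in Theorem 2. Without one, even nonnegative coefficients attain the exact Chebyshev factor.

*Proposition 3:* Let $\kappa>1$, $T\ge3$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then
$$\inf_{\beta>0,\ \alpha\ge0}E_T^{\mathcal Q}\le6T^2\kappa^2\rho^{T-2}.$$
Under Assumption 2, every real schedule has $E_T^{\mathcal Q}\ge\rho^T$.

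*Proof:* The lower bound follows from Lemmas 1 and 3.

Put $n=T-2$. Let $Q(\lambda)=\prod_{j=1}^n(1-\lambda/r_j)$ be the polynomial of Lemma 1 for $[\mu,M]$. Let $1+s_1\lambda+s_2\lambda^2$ be the Taylor polynomial of $1/Q$ at zero, so that $0<s_1\le n/\mu$ and $0<s_2\le s_1^2$. Then $P=(1+s_1\lambda+s_2\lambda^2)Q$ satisfies $|P|\le6n^2\kappa^2\rho^n$ on $[\mu,M]$.

Moreover, $P=1-\lambda^3w(\lambda)$, where $w$ has degree at most $n-1$ and interpolates $\lambda^{-3}$ at the $r_j$. The divided differences of $\lambda^{-3}$ alternate strictly in sign. Newton's formula therefore writes $w$ as a positive combination of the products $\prod_{j\le k}(r_j-\lambda)$, $0\le k<n$. Hence $P=1+\sum_{k=3}^Te_k(-\lambda)^k$ with all $e_k>0$.

We evaluate $P$ by Horner's rule, as in [14]. Fix $e_2>0$ and set
$$\alpha_1=e_2/\beta^2,\qquad\alpha_t=e_{t+1}/(e_t\beta)\quad(2\le t<T).$$
With $h=\beta\lambda$, the increments $u_t=hq_t$ satisfy $u_0=\beta\lambda$ and $u_t=\beta\lambda(p_t-\alpha_tu_{t-1})$. As $\beta\to0$, induction gives $u_t\to-e_{t+1}(-\lambda)^{t+1}$ for $t\ge1$, uniformly on $[\mu,M]$. Thus $p_T(\beta\lambda)\to P(\lambda)+e_2\lambda^2$. Finally, let $e_2\to0$. ■

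### C. Convergence Analysis for General Costs

For nonquadratic costs, no schedule can stabilize a large step. We build the hard cost along the trajectory, in the manner of a resisting oracle [15]. The difficulty is that a schedule may repeat a query or aim at a region where the cost is already fixed.

*Lemma 6:* Let $h\ge10^{21}$ and let $a_1,a_2,\dots$ be any real numbers. There is $\varphi:\mathbb R\to\mathbb R$, with $\varphi(0)=0$ and all difference quotients in $[2h/3,4h/3]$, such that the recursion
$$X_0=Y_0=1,\qquad X_{t+1}=X_t-\varphi(Y_t),\qquad Y_{t+1}=X_t-a_{t+1}\varphi(Y_t)\tag{8}$$
satisfies $|X_t|\ge1$ for all $t$, and $|X_t|\to\infty$.

*Proof:* Put $\eta=1/18$, $\gamma=1/20000$ and $K=4\cdot10^5$. We repeatedly use the following fact.

(F) *Given at most three affine functions $b+c\theta$, some $\theta\in[-1,1]$ satisfies $|b+c\theta|\ge(|b|+|c|)/7$ for each of them.*

Indeed, one of the four points $\pm1,\pm\frac13$ is at distance at least $\frac13$ from the zeros of all the nonconstant functions. At that point $|c|\le3|b+c\theta|$, and so $|b|+|c|\le|b+c\theta|+2|c|\le7|b+c\theta|$.

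*Stages.* Call time $t$ fresh if $\min\{|X_t|,|Y_t|\}\ge K\max_{s<t}|Y_s|$. Time $0$ is fresh. We prescribe $\varphi$ at the queries $Y_t$ in stages, each starting at a fresh time.

Within a stage, divide $X$, $Y$ and the values of $\varphi$ by the first query, and restart the index. Difference quotients are unchanged. Now $Y_0=1$ and $X_0=x\neq0$, and all older queries have modulus at most some $\ell\le\min\{1,|x|\}/K$.

Put $d_j=|Y_j-1|$ and $s_j=\min\{|Y_j|,d_j\}$. We choose one slope $u\in U=[(1-\eta)h,(1+\eta)h]$ for the stage and set
$$\varphi(Y_j)=uY_j+\theta_j\eta hs_j,\qquad|\theta_j|\le1.\tag{9}$$
We will ensure that the queries of the stage satisfy
$$|Y_j|\ge2\ell,\qquad d_j\ge2d_{j-1}\qquad(j\ge1).\tag{10}$$

These rules are consistent. Let $\psi(y)=\varphi(y)-hy$, so that $|\psi(y)|\le2\eta h|y|$ at every prescribed point.

- Two points from different stages, or a point and the origin, can be ordered so that $|y|\ge2|y'|$. Hence $|\psi(y)-\psi(y')|\le6\eta h|y-y'|$.
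- Two points of the same stage satisfy $d_i+d_j\le3|Y_i-Y_j|$. Hence $|\psi(Y_i)-\psi(Y_j)|\le4\eta h|Y_i-Y_j|$.

Thus $\psi$ is $(h/3)$-Lipschitz on the prescribed points, and it extends to $\mathbb R$ with the same constant.

*Step 1: choice of $u$.* For $j\ge1$, let $\hat Y_j(u)=x-(j-1+a_j)u$. This is the value $Y_j$ would take if $\varphi$ had returned $u$ at all previous queries of the stage. Let $j^*\le\infty$ be the first $j$ such that $|\hat Y_j(u)-1|>1/2$ for some $u\in U$.

If $j^*>1$, then $|a_1|\eta h\le1/2$, and consequently $|x|\le11$.

Write $u=h(1+\eta\theta)$ and apply (F) to $x-u$, $\hat Y_{j^*}$ and $\hat Y_{j^*}-1$. Omit the last two if $j^*=\infty$. The corresponding sums $|b|+|c|$ are at least $\eta h$, $\eta|x|$ and $1/2$. Since $|\hat Y_j|\ge1/2$ for $j<j^*$, we obtain a slope $u$ with
$$|X_1|\ge\frac h{126},\qquad|\hat Y_j|\ge\frac{\min\{1,|x|\}}{126}\ \ (j\le j^*),\qquad|\hat Y_{j^*}-1|\ge\frac1{14}.\tag{11}$$

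*Step 2: queries close to $1$.* While the queries remain within $\gamma$ of $1$, we arrange (10), together with $d_j\ge\gamma$ if $j=j^*$. For $j=1$, this follows from $Y_1=\hat Y_1$ and (11).

Suppose it holds up to $j\ge1$ and $d_j<\gamma$. Then $j<j^*$, so $|x|\le11$. For $i\le j$, (9) gives $|\varphi(Y_i)-u|\le2hd_i$, and so $\varphi(Y_i)\in[0.9h,1.1h]$. Let $a=a_{j+1}$.

If $|a|<1/4$, take $\theta_j=0$. Then $Y_{j+1}\le11-0.9h+0.275h\le-1$, which gives all the requirements.

If $|a|\ge1/4$, write $Y_{j+1}=b+c\theta_j$, where $|c|=|a|\eta hd_j$. Since $\sum_{i<j}d_i\le d_j$,
$$|b-\hat Y_{j+1}|\le2(1+|a|)hd_j\le180|c|.$$
Applying (F) to $Y_{j+1}$ and $Y_{j+1}-1$ gives $\theta_j$ such that
$$|Y_{j+1}|\ge\frac{|\hat Y_{j+1}|}{1260},\qquad d_{j+1}\ge\max\Big\{\frac{|\hat Y_{j+1}-1|}{1260},\ \frac{hd_j}{504}\Big\}.$$
By (11) and the choice of $K$ and $\gamma$, the requirements hold at $j+1$.

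If $d_j<\gamma$ forever, then $X_j\le11-0.9hj$ and the stage never ends. Otherwise, let $J$ be the first index with $d_J\ge\gamma$. Then $|X_j|\ge h/126$ for $1\le j\le J$. For $j=1$ this is (11), and for $j\ge2$ it follows from $X_j\le11-0.9h$.

*Step 3: the next fresh time.* All queries before $Y_J$ have modulus at most $2$. If $|Y_J|\ge2K$, then $J$ is fresh and starts the next stage.

Otherwise, include $Y_J$ in the present stage and use (9). Note that $s_J\ge\gamma|Y_J|/2$. Both $X_{J+1}$ and $Y_{J+1}$ have the form $X_J-v\varphi(Y_J)=b+c\theta_J$ for a real $v$, with
$$b=X_J-vuY_J,\qquad|c|\ge\tfrac14\eta\gamma|vuY_J|.$$
Hence $|b|+|c|\ge\eta\gamma|X_J|/4$. By (F), both can be given modulus at least $\eta\gamma h/3528\ge2K^2$. Then $J+1$ is fresh.

Every $X_j$ produced in a stage has modulus at least that of the stage's first query. In the original scale, the moduli of these first queries start at $1$ and grow by a factor of at least $K$ per stage. This proves the lemma. ■

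*Theorem 3:* Let $l_2\ge2l_1$ and $H_0=2\cdot10^{21}$.

1. If $\beta M\ge H_0$, then for every real schedule $\alpha$ there are an instance in $\mathcal F$ and a starting point from which (2) diverges. Moreover, $E_T^{\mathcal F}\ge1/\sqrt2$ for all $T$.
2. If $0\le A\le\kappa/(16H_0)$ and $0<\varepsilon\le1/2$, then $T_{\mathcal F}(A,\varepsilon)=\Theta(\kappa\log(1/\varepsilon))$.

*Proof:* Apply Lemma 6 with $h=3\beta M/4$ and $a_t=1+\alpha_t$. Define $\Phi$ by $\Phi(0)=0$ and $\Phi'=\varphi/(\beta\lambda_N^2)$. The difference quotients of $\Phi'$ lie in $[l_2/2,l_2]$.

Let $\boldsymbol v$ be a unit eigenvector of $L$ for $\lambda_N$. Set $f_i(x)=v_i^2\Phi(x/v_i)$ if $v_i\ne0$, and $f_i(x)=l_1x^2/2$ otherwise. Take $D=0$ and $\boldsymbol x(0)=\boldsymbol v$. This instance belongs to $\mathcal F$, its optimum is $\mathbf 0$, and $\nabla f(s\boldsymbol v)=\Phi'(s)\boldsymbol v$.

Hence (2) reduces to (8), with $\boldsymbol x(t)=X_t\boldsymbol v$. The iterates diverge, and
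$$f(\boldsymbol x(t))=\Phi(X_t)\ge l_2/4\ge\Phi(1)/2.$$
This proves part 1.

For part 2, suppose that $E_T^{\mathcal F}\le\varepsilon$. By part 1, $\beta M<H_0$. If $\kappa\ge16H_0$, then $\beta\mu<H_0/\kappa\le1/(8(1+A))$, and Lemmas 3 and 5 give $\varepsilon\ge e^{-2H_0T/\kappa}$. If $\kappa<16H_0$, apply Lemmas 1 and 3 with $[M/2,M]\subset\Sigma$ to get $\varepsilon\ge e^{-2T}$. In both cases $T=\Omega(\kappa\log(1/\varepsilon))$.

Finally, with $\alpha\equiv0$, (2) is gradient descent on $\boldsymbol\zeta\mapsto f(\boldsymbol x(0)-L\boldsymbol\zeta)$. This function is $\mu$-strongly convex and $M$-smooth on $\mathbf 1^\perp$. The step $\beta=1/M$ therefore gives $E_T^{\mathcal F}\le(1-1/\kappa)^{T/2}$. ■

*Remark 2:* The constants $C_1$ and $H_0$ are not optimized, and Theorems 1 and 3 should be read as statements about orders of growth. The accelerating schedules may amplify measurement and rounding errors greatly, so no robustness is claimed. Part 1 of Theorem 3 allows arbitrary coefficients, but part 2 does not. We have not determined whether coefficients of order $\kappa$ or larger can accelerate the algorithm on $\mathcal F$.

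## IV. NUMERICAL EXAMPLES

The following examples use exact rational arithmetic and exact derivatives.

*Example 1 (Sign of the momentum):* Let $\mu=1$ and $M=9$. By Theorem 2, every schedule with values in $[0,4]$ has $E_2^{\mathcal Q}\ge16/25$. Take instead $\beta=5/17$ and alternate the coefficients $0$ and $-8/25$. Then
$$p_2(\beta\lambda)=\frac{\lambda^2-10\lambda+17}{17}.$$
Every two iterations reduce the error by the factor $8/17$ or better.

*Example 2 (Hidden short steps):* The block $(0,-32/27,-32/27)$ has
$$p_3(h)=1-3h+\tfrac{17}{27}h^2-\tfrac{25}{729}h^3=\big(1-\tfrac{25}9h\big)\big(1-\tfrac19h\big)^2 .$$
Three equal steps act as one long step and two short ones. This is the mechanism of Lemma 4 on a small scale.

*Example 3 (A spectral gap):* Consider the path with three generators and $l_1=l_2=1$, so that $\Sigma=\{1,9\}$. With $\beta=5/9$ and $\alpha_1=-16/25$, we get $p_2(\beta\lambda)=(1-\lambda)(1-\lambda/9)$. Every instance is solved in two iterations. For $f_i(x)=x^2/2$ and $D=3$, one trajectory is
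$$(3,0,0)\ \to\ (-\tfrac13,5,-\tfrac53)\ \to\ (1,1,1).$$
Thus Assumption 2 cannot simply be dropped from the lower bound in Theorem 1.

## V. CONCLUSION

This paper has examined what look-ahead momentum can do for the constant-step DRA algorithm of [1]. For quadratic costs without spectral gaps, coefficients bounded by $A$ give exactly the order $(\sqrt\kappa+\kappa/(1+A))\log(1/\varepsilon)$. Nonnegative coefficients up to $(\kappa-1)/2$ give no worst-case gain. For general costs with $l_2\ge2l_1$, coefficients up to a small constant times $\kappa$ leave the order $\kappa\log(1/\varepsilon)$ unchanged. It remains open to treat larger coefficients for general costs, and to find accelerating schedules with moderate constants and controlled sensitivity to noise.
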